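# The Extension Complexity of the Bipartite Implication Polytope: Latin, Additive and Timetabling Relations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bipartite implication polytope of an $\alpha\times\beta$ relation matrix arises from a model with $\alpha\beta$ edge variables by merging edges into groups. We ask whether this merging can reduce the size of the linear program without giving up its strength, where size is the number of inequalities and auxiliary variables are allowed.

If the matrix is an addition table of two subsets of an abelian group, we prove that every linear relaxation that implies the 1-block inequalities has size $\Omega(\alpha\beta)$. The edge model is thus optimal up to an absolute constant. For every matrix without a repeated entry in a row or column, we prove the bound $\Omega(\alpha\beta/\log(\alpha\beta))$. In contrast, for the delay matrices from stochastic railway timetabling, 1-block inequalities give a complete description and there is an extended formulation of linear size. As a further application, we show that the metric polytope on $n$ points has extension complexity $\Theta(n^3)$.

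**Keywords:** Bipartite Implication Polytope, Extended Formulations, Nonnegative Rank, Latin Squares, Metric Polytope, Railway Timetabling

**MSC Codes:** 90C09, 90C27, 90C57, 52B12

## 1 Introduction

The bipartite implication polytope

$$BIP(M):=\operatorname{conv}\Big\{(x,y,z)\in\{0,1\}^{\alpha+\beta+\gamma}\ \Big|\ x_iy_j\le z_{M_{ij}}\ \forall i,j,\ \ \sum_i x_i=\sum_j y_j=\sum_l z_l=1\Big\}$$

was introduced by Burlacu, Gemander and Kuen in [2]. It describes the choice of a row $i$ and a column $j$ of a relation matrix $M$, together with the entry $M_{ij}$. One motivation in [2] is economy: the $\alpha\beta$ variables for the products $x_iy_j$ are replaced by $\gamma$ variables, one for each group of edges with equal cost. The complete description in [2], however, uses an exponentially large family of block inequalities. In this paper, we ask whether some other choice of variables gives a model that is both small and strong.

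As an illustration, take $M_{ij}=i+j-1$ for $i,j\in[n]$, which adds two discretized quantities. The polytope has dimension less than $4n$, while the edge model has $n^2$ non-negativity constraints. One might hope that binary expansions or sorting networks, which work for the permutahedron [7], lead to size $O(n\log n)$. We show that $\Omega(n^2)$ inequalities are necessary.

**Potential Applications** Sum and product tables occur whenever arithmetic is modeled with multiple-choice variables. In particular, the relation matrices used in [2] for the quadratic assignment problem are product tables. Checking the validity of an inequality for the table $i+j-1$ is also the verification version of $(\min,+)$-convolution, whose complexity is studied in [3]. Our bound is an unconditional statement about linear programs for this task.

**Related Literature** Lower bounds for extended formulations rest on the connection to nonnegative rank established in [12]. For the boolean quadric polytope, the bound is exponential [6]. For $BIP(M)$, the question is instead whether the number of vertices is the correct order of magnitude. The closest results known to us are in [5], where this is proved for $d$-dimensional neighborly polytopes with $\Theta(d^2)$ vertices, and in [10], where polytopes with $N$ vertices, dimension $N^{o(1)}$ and extension complexity $N^{1-o(1)}$ are constructed. Neither result covers the polytopes considered here. Another recent polynomial lower bound concerns the spanning tree polytope [13]. Lower bounds for convolution are known for circuits over semirings [9] and for monotone boolean circuits [8], but circuit bounds do not in general carry over to linear programs. We are not aware of an earlier superlinear bound for addition tables, or of an $\Omega(n^3)$ bound for the metric polytope.

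Our proofs borrow three ideas: the satisfiability coding lemma of [11], random dilates of the sum-free interval $(1/3,2/3)$ from [4], and second-moment estimates for such dilates as in [1].

**Contribution** Our lower bounds hold for every polyhedron between $BIP(M)$ and its rank-1 closure. We prove that $\Omega(\alpha\beta/\log(\alpha\beta))$ inequalities are needed if no row or column of $M$ repeats an entry. For addition tables over any abelian group, we obtain the optimal bound $\Omega(\alpha\beta)$. On the positive side, we give an explicit description of $BIP(M)$ for the timetabling matrices of [2]. Only 1-block inequalities were separated in the timetabling experiments there, although Example 3 in [2] shows that the L-shape of these matrices does not make them sufficient. We prove that the underlying delay rule does.

**Structure of the Paper** Section 2 states the problem. Section 3 treats matrices with few repetitions, and Section 4 removes the logarithm for additive matrices. We turn to timetabling in Section 5, and to the quadratic assignment problem and the metric polytope in Section 6.

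## 2 Problem Definition

Let $M\in[\gamma]^{\alpha\times\beta}$ contain each $l\in[\gamma]$. For a *cell* $e=(i,j)$, let $p(e)$ be the vertex of $BIP(M)$ with $x_i=y_j=z_{M_{ij}}=1$. We write $x(X):=\sum_{i\in X}x_i$, and $\mathbf 1[\cdot]$ denotes the indicator of a condition.

We call a triple $X\subseteq[\alpha]$, $Y\subseteq[\beta]$, $Z\subseteq[\gamma]$ *free* if no cell in $X\times Y$ has its entry in $Z$. Each free triple gives the valid inequality

$$x(X)+y(Y)+z(Z)\le2,\tag{1}$$

whose *slack function* on the cells is

$$s_{X,Y,Z}(i,j):=2-\mathbf 1[i\in X]-\mathbf 1[j\in Y]-\mathbf 1[M_{ij}\in Z].$$

For maximal $Z$, Inequality (1) is the 1-block inequality of [2], rewritten using $z([\gamma])=1$. The *rank-1 closure* $P^{(1)}(M)$ is thus given by non-negativity, the three multiple-choice equations and all inequalities (1).

The *size* of a linear system is its number of inequalities. The *extension complexity* $\operatorname{xc}(P)$ is the smallest size of a system that projects onto $P$. We call a system a *strong formulation* if its projection $P$ satisfies $BIP(M)\subseteq P\subseteq P^{(1)}(M)$, and denote the smallest size of such a system by $\operatorname{sf}(M)$. Using one non-negative variable per vertex, we obtain the edge model and hence the following.

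**Observation 1.** We have $\operatorname{sf}(M)\le\operatorname{xc}(BIP(M))\le\alpha\beta$.

For a set $E$ of cells, let $\operatorname{rk}_+(E)$ be the smallest number of functions $q_1,\dots,q_r:E\to\mathbb R_{\ge0}$ such that every slack function, restricted to $E$, is a non-negative combination of them. We call such functions *generators*. Clearly, $\operatorname{rk}_+(E)\le|E|$. The next lemma is the standard argument of [12].

**Lemma 1.** *Let $P$ be the projection of a system of size $r$. If $P$ contains $p(e)$ for all $e\in E\neq\emptyset$ and satisfies all inequalities (1), then $r\ge\operatorname{rk}_+(E)-1$. In particular, $\operatorname{sf}(M)\ge\operatorname{rk}_+(E)-1$.*

*Proof.* Fix a preimage of each $p(e)$, and let $q_t(e)$ be its slack in the $t$-th inequality of the system. By Farkas' lemma, each slack function is a non-negative combination of $q_1,\dots,q_r$ and the constant function $1$. □

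## 3 Relation Matrices with Few Repetitions

In this section, we only use 1-block inequalities with a single column. We show that they force each row to use many generators, while each generator can serve only a few rows. The second statement relies on a special case of the satisfiability coding lemma [11], whose proof we include.

**Lemma 2.** *Consider a digraph on $[\gamma]$ without loops, and let $N^+(C)$ be the set of heads of arcs with tail in $C$. For a uniformly random $C\subseteq[\gamma]$ and $h\ge0$,*

$$\Pr\big[N^+(C)\subseteq C\text{ and }|N^+(C)|\ge h\big]\le2^{-h/2}.$$

*Proof.* Visit the nodes in uniformly random order. Select a node if one of its in-neighbors has already been selected, and otherwise decide by a fair coin.

Fix a set $C$ with the two stated properties. Given the order, the selected set equals $C$ with probability $2^{F-\gamma}$, where $F$ counts the nodes that are preceded by an in-neighbor in $C$. Each node of $N^+(C)$ is counted with probability at least $1/2$. By Jensen's inequality, $C$ is selected with probability at least $2^{h/2-\gamma}$. Hence there are at most $2^{\gamma-h/2}$ such sets. □

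**Theorem 3.** *Suppose that no entry occurs more than $\mu$ times in a column of $M$, and that $N\ge1$ cells have an entry that occurs only once in their row. Then*

$$\operatorname{sf}(M)\ \ge\ \frac{N-4\alpha}{8\mu\log_2(4\beta N)}-1 .$$

*Proof.* Let $E$ be the set of these $N$ cells, with generators $q_1,\dots,q_r$ for $r=\operatorname{rk}_+(E)\le N$. Put $h:=2\log_2(4\beta N)$. Given $C\subseteq[\gamma]$, call a cell of $E$ *visible* if its entry lies in $C$. Let $R_t$ be the set of rows that contain a visible cell at which $q_t$ is positive.

First, we choose $C$. For each pair $(t,j)$ such that $q_t$ vanishes on column $j$, let $H_{t,j}$ be the digraph with an arc from $M_{ij'}$ to $M_{ij}$ for every $(i,j')$ in the support of $q_t$. It has no loops, since $j'\ne j$ and $(i,j')\in E$. In this digraph,

$$N^+(C)=\{M_{ij}:i\in R_t\},\qquad\text{and so}\qquad|N^+(C)|\ge|R_t|/\mu.\tag{2}$$

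Call $C$ *good* if the event in Lemma 2 occurs for none of these digraphs. A random $C$ fails to be good with probability at most $\beta r2^{-h/2}\le1/4$. The number of visible cells is at most $N$ and has expectation $N/2$. We can therefore fix a good $C$ with at least $N/4$ visible cells.

Next, for each column $j$, consider the free triple

$$X=\{i:M_{ij}\notin C\},\qquad Y=\{j\},\qquad Z=C.$$

Its slack function $s_j$ vanishes on column $j$ and satisfies

$$s_j(i,j')=\mathbf 1[M_{ij}\in C]\quad\text{for all visible }(i,j')\text{ with }j'\ne j.\tag{3}$$

Suppose that $q_t$ has a positive coefficient in a representation of $s_j$. Then $q_t$ vanishes wherever $s_j$ does. Thus $H_{t,j}$ is defined, and $M_{ij}\in C$ for all $i\in R_t$. Since $C$ is good, (2) gives $|R_t|<\mu h$. We call generators with $|R_t|<\mu h$ *narrow*. Each $s_j$ is then a combination of narrow generators.

Finally, we count dimensions. Let $V_i$ be the set of visible cells in row $i$. Let $W_i\subseteq\mathbb R^{V_i}$ be spanned by the constant $1$ and the restrictions of the narrow generators. For $(i,j)\in V_i$, the restriction of $1-s_j$ to $V_i$ is the unit vector of $(i,j)$ by (3). Hence $W_i=\mathbb R^{V_i}$, which implies

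$$|V_i|\le1+|\{t:q_t\text{ is narrow and }i\in R_t\}|.$$

Summing over all rows gives $N/4\le\alpha+\mu hr$. The claim follows from Lemma 1. □

We call $M$ *Latin* if no row or column repeats an entry. In this case $N=\alpha\beta$ and $\mu=1$, and we may assume $\beta\ge\alpha$ by transposing.

**Corollary 4.** *Every Latin relation matrix satisfies $\operatorname{sf}(M)=\Omega(\alpha\beta/\log(\alpha\beta))$ as $\alpha\beta\to\infty$.*

**Example 1.** The factor $1/\mu$ in Theorem 3 is necessary. Let $\mu$ divide $\alpha$, and let the entry in cell $(i,j)$ be the pair $(\lceil i/\mu\rceil,j)$. Then $N=\alpha\beta$, but $BIP(M)$ is described by equations and the $\alpha+\alpha\beta/\mu$ bounds $x,z\ge0$.

## 4 Additive Relation Matrices

**Definition 5.** A set $L\subseteq[\gamma]$ is *additive* if there are an abelian group $G$, pairwise distinct $u_1,\dots,u_\alpha\in G$, pairwise distinct $v_1,\dots,v_\beta\in G$, and $w_l\in G$ for $l\in L$, such that

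$$u_i+v_j+w_{M_{ij}}=0\quad\text{whenever }M_{ij}\in L.$$

We write $E_L$ for the set of cells with entry in $L$. The matrix $M$ is *additive* if $[\gamma]$ is.

The addition table of two finite subsets of $G$ is additive. We may always assume that $G$ is finitely generated. Our aim is to construct one random inequality per cell so that each generator can serve only $O(1)$ cells in expectation.

Let $G^\triangle:=\{g\in G^3:g_1+g_2+g_3=0\}$. For $\omega=(a,b)\in\mathbb Z^2$ and $g\in G^\triangle$, put $\omega\cdot g:=ag_1+bg_2$. Let $\mathbb T:=\mathbb R/\mathbb Z$. We identify $(\mathbb T^D)^\triangle$ with $(\mathbb T^\triangle)^D$, so that a point $\theta$ has *components* $\theta_1,\theta_2,\theta_3\in\mathbb T^D$ and *coordinates* $\theta^1,\dots,\theta^D\in\mathbb T^\triangle$.

### 4.1 A Free Triple on the Torus

We begin with a free triple whose inequality is tight somewhere on every non-zero subgroup.

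**Lemma 6.** *There are $D\in\mathbb N$ and open sets $I_1,I_2,I_3\subseteq\mathbb T^D\setminus\{0\}$ with the following properties.*

*(i) No point of $(\mathbb T^D)^\triangle$ lies in $I_1\times I_2\times I_3$.*

*(ii) For every non-zero subgroup $\Gamma\subseteq\mathbb T^\triangle$, some $\theta\in\Gamma^D$ satisfies $\theta_\kappa\in I_\kappa$ for two indices $\kappa\in[3]$.*

*Proof.* Let $I:=(1/3,2/3)\subseteq\mathbb T$. Then $I=-I$, and no three elements of $I$ sum to zero.

First, we show that every subgroup $\Gamma$ with more than $1600$ elements contains a triple with two entries in $I$. Divide $\mathbb T^2$ into half-open squares of side $1/40$. Two elements of $\Gamma$ have their first two entries in the same square. Up to sign and order of the entries, their difference is represented by

$$\varepsilon\,(1,\,-\sigma,\,-(1-\sigma)),\qquad0<\varepsilon<1/20,\quad1/2\le\sigma\le1 .$$

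If $\sigma\ge0.6$, choose an integer $k$ with $k\varepsilon\in[0.6,0.65]$. Then $k\varepsilon$ and $k\varepsilon\sigma$ lie in $[0.36,0.65]\subseteq I$. Otherwise, choose $k\varepsilon\in[1,1.05]$. Then $k\varepsilon\sigma$ and $k\varepsilon(1-\sigma)$ lie in $[0.4,0.63]\subseteq I$.

The remaining non-zero subgroups lie in the finite group of elements annihilated by $1600!$, so we can list them as $\Gamma_1,\dots,\Gamma_m$. Choose a non-zero $g^h\in\Gamma_h$ for each $h\in[m]$. Since its entries sum to zero, there is a two-element set $J_h\subseteq[3]$ with $g^h_\kappa\ne0$ for $\kappa\in J_h$. Choose $0<\eta<1/9$ such that all these entries have distance more than $3\eta$ from $0$. Put $B:=(-\eta,\eta)$ and $D:=m+1$.

We define $I_\kappa$ as the union of the following boxes. The box of *type* $D$ is $B^m\times I$. For each $h\in[m]$ with $\kappa\in J_h$, the box of *type* $h$ has the factor $g^h_\kappa+B$ in position $h$ and the factor $B$ elsewhere. No box contains $0$.

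For (ii), place the element of $\Gamma$ found above in coordinate $D$ or $h$, respectively, and set all other coordinates to zero.

For (i), take one point from each $I_\kappa$, together with a box containing it. If the three types agree, they equal $D$ because $|J_h|=2$. The last coordinates then lie in $I$ and do not sum to zero. Otherwise, some type $h$ occurs exactly once. In coordinate $h$, one summand then has distance more than $2\eta$ from $0$, and the other two lie in $B$. Again, the sum is non-zero. □

### 4.2 Random Free Triples

Fix the data from Lemma 6. For a two-element set $J\subseteq[3]$, let

$$\Omega_J:=\{\theta\in(\mathbb T^D)^\triangle:\theta_\kappa\in I_\kappa\text{ for }\kappa\in J\}.$$

Let $\varphi=(\chi_1,\dots,\chi_D):G\to\mathbb T^D$, where the $\chi_h$ are drawn independently from the Haar measure on the compact group $\operatorname{Hom}(G,\mathbb T)$. Recall that $\mathbb E\exp(2\pi\mathrm i\chi_h(g))=0$ for $g\ne0$. We apply $\varphi$ to triples componentwise.

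**Lemma 7.** *There is an absolute constant $K\in\mathbb N$ with the following property. For every finite non-empty $S\subseteq G^\triangle$, there are a set $T\subseteq S$ with $|T|\ge|S|^{1/K}/K$, an element $e\in T$ and a two-element set $J\subseteq[3]$ such that every non-empty $T'\subseteq T$ satisfies*

$$\Pr\Big[\,|\{f\in T':\varphi(f-e)\in\Omega_J\}|<|T'|/K\,\Big]\le K/|T'|.\tag{4}$$

*Proof.* For a subgroup $\Lambda\subseteq\mathbb Z^2$, call $S$ *$\Lambda$-constant* if $f\mapsto\omega\cdot f$ is constant on $S$ for each $\omega\in\Lambda$. We show that some $K_\Lambda$, independent of $G$, works for all $\Lambda$-constant sets. The lemma is the case $\Lambda=\{0\}$. Note that increasing $K$ weakens the assertion.

Strictly ascending chains of subgroups of $\mathbb Z^2$ are finite, so we may assume the claim for all subgroups that strictly contain $\Lambda$. If $\Lambda=\mathbb Z^2$, then $|S|=1$ and $K_\Lambda=1$ works. Otherwise, let

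$$\Gamma:=\{g\in\mathbb T^\triangle:\omega\cdot g=0\ \ \forall\omega\in\Lambda\}.$$

By the duality between $\mathbb Z^2$ and $\mathbb T^2$, this closed subgroup is non-zero, and $\omega$ vanishes on $\Gamma$ if and only if $\omega\in\Lambda$.

By Lemma 6, some $\Omega_J$ meets $\Gamma^D$. Choose a continuous function $0\le\xi\le\mathbf 1_{\Omega_J}$ that is positive at a point of $\Gamma^D$. Its Haar mean over $\Gamma^D$ is positive, say $3\varepsilon$. Approximating $\xi-\varepsilon$ uniformly within $\varepsilon$, we obtain a real-valued trigonometric polynomial

$$\psi(\theta)=\sum_{\boldsymbol\omega\in(\mathbb Z^2)^D}c_{\boldsymbol\omega}\exp\Big(2\pi\mathrm i\sum_{h=1}^D\omega_h\cdot\theta^h\Big)$$

with $\psi\le\mathbf 1_{\Omega_J}$ and with mean $\delta=\sum_{\boldsymbol\omega\in\Lambda^D}c_{\boldsymbol\omega}>0$ over $\Gamma^D$. Let $\Delta$ be the finite set of vectors $\omega_h\notin\Lambda$ that occur in terms of $\psi$. All these choices depend only on $\Lambda$. Now let $S$ be $\Lambda$-constant.

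*Case 1: Some $\omega\in\Delta$ is constant on a subset of $S$ of size at least $\sqrt{|S|}$.* This subset is $(\Lambda+\mathbb Z\omega)$-constant. Applying the hypothesis to it, we see that $2K_{\Lambda+\mathbb Z\omega}$ works for $S$.

*Case 2: There is no such subset.* Repeatedly pick an element of $S$ and discard all elements that agree with it under some $\omega\in\Delta$. This gives a set $T$ with $|T|\ge\sqrt{|S|}/(1+|\Delta|)$ on which every $\omega\in\Delta$ is injective. Take any $e\in T$ and consider

$$\Psi:=\sum_{f\in T'}\psi(\varphi(f-e)).$$

For $\boldsymbol\omega\in\Lambda^D$, the exponential equals $1$ at every $\varphi(f-e)$. For every other term of $\psi$, the exponentials belonging to distinct $f,f'\in T$ are orthonormal random variables, because $\omega_h\cdot(f-f')\ne0$ for some $h$. With $\|c\|_1:=\sum|c_{\boldsymbol\omega}|$, the triangle inequality in $L^2$ yields

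$$\mathbb E\big[(\Psi-\delta|T'|)^2\big]\le\|c\|_1^2\,|T'|.$$

The count in (4) is at least $\Psi$. By Chebyshev's inequality, it is less than $\delta|T'|/2$ with probability at most $4\|c\|_1^2/(\delta^2|T'|)$.

Since $\Delta$ is finite, a sufficiently large $K_\Lambda$ covers both cases. □

Next, we reduce the failure probability by a two-thirds majority vote. This preserves freeness for the same reason that Kneser graphs on large subsets have no triangles.

Given sets $A_1,A_2,A_3\subseteq G$, we call $e\in S$ *isolated in $S$* if no $f\in S$ satisfies $f_\kappa-e_\kappa\in A_\kappa$ for two indices $\kappa$.

**Lemma 8.** *There are an absolute constant $K_0$ and random sets $A_1,A_2,A_3\subseteq G\setminus\{0\}$ such that $A_1\times A_2\times A_3$ never meets $G^\triangle$, and every finite $S\subseteq G^\triangle$ has at most $K_0$ isolated elements in expectation.*

*Proof.* Put $b:=2K$ and $d:=3b$, and let $\varphi_1,\dots,\varphi_d$ be independent copies of $\varphi$. Define

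$$A_\kappa:=\{g\in G:\varphi_k(g)\notin I_\kappa\text{ for fewer than }b\text{ indices }k\in[d]\}.$$

Then $0\notin A_\kappa$. If $g\in A_1\times A_2\times A_3$, some index $k$ satisfies $\varphi_k(g)\in I_1\times I_2\times I_3$. Hence $g\notin G^\triangle$ by Lemma 6.

For $S\ne\emptyset$, take $T,e,J$ from Lemma 7 and put $T_0:=T$. Step $k\in[d]$ *succeeds* if at least $|T_{k-1}|/K$ elements $f\in T_{k-1}$ satisfy $\varphi_k(f-e)\in\Omega_J$. In this case, let $T_k$ consist of these elements. Otherwise, let $T_k:=T_{k-1}$.

We always have $|T_k|\ge|T|/K^d>0$. By (4), each step fails with probability at most $K^{d+1}/|T|$, conditioned on the previous steps. If fewer than $b$ steps fail, any $f\in T_d$ shows that $e$ is not isolated. Consequently,

$$\Pr[e\text{ is isolated in }S]\le2^d\big(K^{d+1}/|T|\big)^b\le K_1|S|^{-2},\qquad K_1:=2^dK^{(d+2)b}.$$

Every other element that is isolated in $S$ is also isolated in $S\setminus\{e\}$. By induction on $|S|$, the expected number of isolated elements is at most $K_1\sum_{s\le|S|}s^{-2}<2K_1=:K_0$. □

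### 4.3 The Lower Bound

**Theorem 9.** *There is an absolute constant $c>0$ such that $\operatorname{rk}_+(E_L)\ge c\,|E_L|$ for every relation matrix and every additive set $L$. In particular, every additive matrix satisfies*

$$c\,\alpha\beta-1\le\operatorname{sf}(M)\le\operatorname{xc}(BIP(M))\le\alpha\beta.$$

*Proof.* We identify each $(i,j)\in E_L$ with $(u_i,v_j,w_{M_{ij}})\in G^\triangle$. Distinct cells give distinct triples. Let $S_1,\dots,S_r$ be the supports of $r=\operatorname{rk}_+(E_L)$ generators, and draw $A_1,A_2,A_3$ as in Lemma 8. For $e\in E_L$, put

$$X:=\{i:u_i-e_1\in A_1\},\quad Y:=\{j:v_j-e_2\in A_2\},\quad Z:=\{l\in L:w_l-e_3\in A_3\}.$$

This triple is free, since a cell $f$ in $X\times Y$ with entry in $Z$ would give $f-e\in G^\triangle\cap(A_1\times A_2\times A_3)$. Its slack equals $2$ at $e$. It equals $0$ at every $f\in E_L$ with $f_\kappa-e_\kappa\in A_\kappa$ for two indices $\kappa$.

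Some generator in the representation of this slack function is positive at $e$ and vanishes at all these $f$. Thus, for every outcome, each $e\in E_L$ is an isolated element of some $S_t$. Taking expectations gives $|E_L|\le K_0r$. The last statement follows from Lemma 1 and Observation 1. □

## 5 Application to Stochastic Railway Timetabling

We now show that the matrices from Section 6.2 of [2] behave differently. Fix a leg and a scenario. Row $i$ is a planned departure time $d_i$ with a running time $r_i$. Column $j$ determines the *ready time* $s_j$, which is the arrival time plus the minimum dwell time. The entry is the realized pair

$$d'=\max\{d_i,s_j\}+\delta,\qquad r'=\max\{\underline r,\ r_i-(d'-d_i-\delta)+\rho\},\tag{5}$$

where $\underline r,\delta,\rho$ are constants.

We represent this entry by the *state* $(d'-\delta,r')$. A state $v=(t,w)$ with $w\ge\underline r$ has *time* $\tau(v):=t$. Postponing it to $t'\ge t$ gives

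$$v[t']:=(t',\max\{\underline r,\,w-(t'-t)\}),$$

and we have $v[t]=v$ and $v[t'][t'']=v[t'']$. With the *start state* $\sigma_i:=(d_i,\max\{\underline r,r_i+\rho\})$, Rule (5) reads $M_{ij}=\sigma_i[\max\{d_i,s_j\}]$.

Let $V$ consist of all start states and entries. The *parent* of $v\in V$ is $v[t']$, where $t'$ is the smallest ready time greater than $\tau(v)$, if there is one. This parent is an entry, so we obtain a forest on $V$. If $s_j\le d_i$, then $M_{ij}=\sigma_i$. Otherwise, $M_{ij}$ is the ancestor of $\sigma_i$ with time $s_j$.

Let $U_v$ consist of $v$ and its descendants, and let $\mathcal T$ be the set of all $d_i$ and $s_j$. Put $\bar x_v:=\sum_{i:\sigma_i=v}x_i$ and $\bar y_t:=\sum_{j:s_j=t}y_j$. Set $z_v:=0$ if $v$ is not an entry.

**Theorem 10.** *If $M$ is given by (5), then $BIP(M)$ is described by non-negativity, the multiple-choice equations and*

$$z(U_v)\le\bar x(U_v)\qquad\forall v\in V,\tag{6a}$$

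$$\sum_{v:\,\tau(v)\le t}z_v\le\sum_{t'\le t}\bar y_{t'}\qquad\forall t\in\mathcal T,\tag{6b}$$

$$\sum_{v:\,\tau(v)=t}\max\{0,z_v-\bar x_v\}\le\bar y_t\qquad\forall t\in\mathcal T.\tag{6c}$$

*Moreover, $BIP(M)=P^{(1)}(M)$ and $\operatorname{xc}(BIP(M))=O(\alpha+\beta+\gamma)$.*

*Proof.* Condition (6c) says that $z(Z)\le\bar x(Z)+\bar y_t$ for all sets $Z$ of states with time $t$. All conditions thus consist of inequalities $z(Z)\le x(X')+y(Y')$, where every cell with entry in $Z$ has its row in $X'$ or its column in $Y'$. This is (1) for the free triple $([\alpha]\setminus X',[\beta]\setminus Y',Z)$. Hence the conditions hold on $P^{(1)}(M)$.

Conversely, let $(x,y,z)$ satisfy the conditions. We construct a distribution on the cells with these marginals. Put $m_v:=\min\{\bar x_v,z_v\}$. We call $\bar x_v-m_v$ the *surplus* and $z_v-m_v$ the *deficit* of $v$. No state has both, and the two totals agree.

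By (6a), we can visit the states in order of increasing time and fill each deficit from the unused surplus of its descendants. By (6c), all mass moved into states of time $t$ can be paired with column mass of ready time $t$.

Let $\bar y'$ be the remaining column mass. Its total is $\sum_vm_v$, and (6b) gives

$$\sum_{v:\,\tau(v)\le t}m_v\le\sum_{t'\le t}\bar y'_{t'}\qquad\forall t\in\mathcal T.$$

Again in order of increasing time, we can therefore pair each unmoved mass $m_v$ with column mass of ready time at most $\tau(v)$.

Finally, split each pairing proportionally among the rows with the same start state and the columns with the same ready time. Both the mass moved into $v$ and the mass left at $v$ produce the entry $v$. This writes $(x,y,z)$ as a convex combination of vertices.

One auxiliary variable and two inequalities per state linearize (6c). The size bound follows from $|V|\le\alpha+\gamma$ and $|\mathcal T|\le\alpha+\beta$. □

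## 6 Further Applications

### 6.1 The Quadratic Assignment Problem

In Section 6.3 of [2], the cells of a relation matrix are grouped by the product of a flow value and a distance value. Theorem 9 determines the extension complexity of each such substructure.

**Corollary 11.** *Let $a\in\mathbb R^\alpha$ and $b\in\mathbb R^\beta$, with $\alpha\beta\ge2$, take $\alpha'$ and $\beta'$ distinct non-zero values. If $M$ groups the cells by the value $a_ib_j$, then $\operatorname{xc}(BIP(M))=\Theta(\alpha'\beta'+\alpha+\beta)$.*

*Proof.* Keep one row and one column for each non-zero value, and set the other $x$- and $y$-variables to zero. The resulting face is the polytope of a matrix that is additive over the multiplicative group $\mathbb R\setminus\{0\}$. This gives the lower bound $c\alpha'\beta'-1$. In addition, $\operatorname{xc}(BIP(M))\ge\dim BIP(M)+1\ge\alpha+\beta-1$.

For the upper bound, impose $x,y\ge0$ and apply the edge model to the sums of variables with equal values. This uses at most $\alpha+\beta+(\alpha'+1)(\beta'+1)$ inequalities. □

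### 6.2 Triangles and Metrics

The *metric cone* on $n$ points is defined by the triangle inequalities $d_{ac}\le d_{ab}+d_{bc}$. The *metric polytope* also satisfies $d_{ab}+d_{bc}+d_{ac}\le2$. We show that auxiliary variables can shorten these descriptions by at most a constant factor.

**Corollary 12.** *The metric cone, the metric polytope and the convex hull of the edge-incidence vectors of the triangles in $K_n$ all have extension complexity $\Theta(n^3)$.*

*Proof.* The upper bounds are immediate. Choose disjoint node sets $V_1,V_2,V_3$ of size $k=\lfloor n/3\rfloor\ge2$. Let $M$ have rows $ab\in V_1\times V_2$ and columns $b'c\in V_2\times V_3$. Its entry is $ac$ if $b=b'$, and a dummy index otherwise.

The set $L$ of non-dummy entries is additive. Indeed, with unit vectors $\epsilon_a\in\mathbb Z^n$, we can take

$$u_{ab}=\epsilon_a-\epsilon_b,\qquad v_{bc}=\epsilon_b-\epsilon_c,\qquad w_{ac}=\epsilon_c-\epsilon_a.$$

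The cells in $E_L$ are the $k^3$ triangles $abc$, so $\operatorname{rk}_+(E_L)=\Omega(n^3)$ by Theorem 9. These triangles span a face of the triangle polytope, and Lemma 1 applies to this face.

For a free triple $(X,Y,Z)$ and $a\in V_1$, $b\in V_2$, $c\in V_3$, define

$$d_{ab}:=10-\mathbf 1[ab\in X],\qquad d_{bc}:=10-\mathbf 1[bc\in Y],\qquad d_{ac}:=18+\mathbf 1[ac\in Z],$$

and set all other distances to $10$. Then

$$d_{ab}+d_{bc}-d_{ac}=s_{X,Y,Z}(abc)\ge0.$$

The other triangle inequalities hold because $10\le9+9$ and $19\le10+10$. All perimeters are at most $48$, so $d/30$ lies in the metric polytope.

Now take a system of size $r$ that projects onto the cone or the polytope. By Farkas' lemma, the slack of the inequality $d_{ac}\le d_{ab}+d_{bc}$ is a combination of the constant $1$ and the $r$ slacks of the system, with coefficients $\lambda_0(abc),\dots,\lambda_r(abc)\ge0$. Evaluating at a preimage of $d/30$ writes $s_{X,Y,Z}$ as a non-negative combination of the functions $\lambda_0,\dots,\lambda_r$ on $E_L$. Hence $r+1\ge\operatorname{rk}_+(E_L)$. □

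## 7 Conclusion

We studied whether grouping edges can shrink a linear model that remains at least as strong as the 1-block inequalities. For additive matrices, it saves at most a constant factor, and for Latin matrices at most a logarithmic one. For these matrices, the 1-block inequalities therefore cannot be written down much more compactly than the edge model, which supports separating them on demand as in [2]. For the timetabling matrices, the full convex hull is available at linear size.

Some questions remain. We have not removed the logarithm in Corollary 4 for general Latin squares. The constant in Theorem 9 is very small, and we do not know whether $\operatorname{xc}(BIP(M))=\alpha\beta$ holds exactly for all Latin matrices with $\alpha\beta\ge2$. Our proofs also make no claim about approximate or semidefinite formulations.
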